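# Globally ε-Optimal Routing in Sublinear Time with Near-Linear Control Traffic on Low-Diameter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routing to a sink in a network of $N$ nodes and hop diameter $D$, whose links drop data packets with arbitrary, possibly asymmetric, probabilities. We assume that both ends of a link know its drop probabilities, and that control messages of $O(\log N)$ bits are delivered reliably in synchronous rounds. For $N^{-O(1)}\le\epsilon<1$, we give a randomized protocol that computes a loop-free, globally $\epsilon$-optimal policy with high probability. It takes $(N^{2/3}+\sqrt{ND})\,N^{o(1)}$ rounds and $N\,\mathrm{polylog}\,N$ transmissions in total. The transmission count is optimal up to logarithmic factors, and the time is polynomially sublinear whenever $D\le N^{1-\Omega(1)}$. The same bounds hold for exact directed single-source shortest paths with polynomially bounded positive integer weights. To our knowledge, all earlier algorithms for that problem with near-linear traffic needed about $N$ rounds. We also give a trade-off between traffic and time.

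## I. Introduction & Motivation

A routing protocol for a lossy network is judged by the quality of its routes, the time it takes to find them, and its control traffic. Chattopadhyay [1] calls a policy globally $\epsilon$-optimal if every node's delivery probability is within $\epsilon$ of the best possible. The main result stated in [1, Propositions 5 and 6] is that a local iteration, GODDeS, finds such a policy in $O\big(Nm^2/(\epsilon(1-\gamma_\star))\big)$ synchronous rounds. Here $m$ is the maximum degree and $\gamma_\star$ is a lower bound on the drop probabilities. Every node reports its value in every round.

After taking logarithms, this is a shortest path problem, and it is directed because losses are asymmetric. Distributed Bellman–Ford [2] solves it in $O(N)$ rounds with $O(N^2)$ transmissions. Later algorithms fall into two classes.

The first class reduces time. Following Nanongkai [3] and Elkin [4], the bound for exact directed shortest paths fell to $\tilde O(\sqrt{ND})$ [5], then to $\tilde O(\sqrt N D^{1/4}+D)$ [6], and then to $\tilde O(\sqrt N+D+N^{2/5+o(1)}D^{2/5})$ [7]–[9]. A lower bound of $\tilde\Omega(\sqrt N+D)$ holds [10]. The algorithms of [5]–[9] run a separate search from each node of a random sample, and each search may cover the whole network. With $B$ searches, this step costs up to $\tilde O(NB)$ transmissions and takes about $N/B$ rounds. Time is therefore saved only in proportion to the extra traffic.

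The second class reduces traffic. Rounding gives approximate distances with polylogarithmically many messages per link in $\tilde O(N)$ rounds [3]. Ghaffari and Trygub [11] obtain exact undirected distances within the same bounds, and they ask about improvements on networks of small diameter. Trade-offs between messages and time for all-pairs distances are studied in [12].

This paper obtains both savings together. For every $B$ with $1\le B\le B_{\max}:=\min\{\sqrt N,(N/D)^{2/3}\}$, our protocol uses $\tilde O(NB)$ transmissions and $R(B)\,N^{o(1)}$ rounds, where

$$R(B)=\Big(\frac{N^2}{B}\Big)^{1/3}+\frac{\sqrt{ND}}{B^{1/4}}\ \le\ \frac{2N}{B}\Big(\frac{B}{B_{\max}}\Big)^{2/3}.\tag{1}$$

Theorem 1 gives the precise statement. For $D\le N^{1/4}$ the comparison is as follows, with $N^{o(1)}$ factors omitted.

| Method | Rounds | Transmissions |
|---|---|---|
| GODDeS, as stated in [1], with $\gamma_\star=0$ | $Nm^2/\epsilon$ | $N^2m^2/\epsilon$ |
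| Low-traffic methods [3], [11] | $N$ | $N$ |
| Separate searches from $B\le\sqrt N$ samples | $N/B$ | $NB$ |
| **This paper, $B=1$** | $N^{2/3}$ | $N$ |
| **This paper, $B\le\sqrt N$** | $(N^2/B)^{1/3}$ | $NB$ |

The gain is in time at a given level of traffic. We do not improve the best round bound when traffic is unlimited. The protocol is randomized and synchronous, and it needs reliable control messages.

The construction owes much to earlier work. Recursive partition by random pivots is due to Fineman [13] and to Jambulapati, Liu and Sidford [14]. From the parallel hopset algorithm of Cao, Fineman and Russell [15] we take shrinking search radii, the splitting of paths by length, and the use of a pivot for shortcuts several levels early. Sampling nodes to hit long paths goes back to [16], and is used for hopsets of sublinear size in [17]. Elkin [4] also avoids computing all distances among the samples. The passage from approximate to exact distances follows [8], [18].

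Two ingredients are specific to this paper. First, pivots and shortcut ends come only from a small sample, while the partition applies to every node. For $B=1$, each node then joins only polylogarithmically many searches, and the shortcuts are few enough to be carried over a spanning tree. Second, queues on that tree distort the searches, so that they no longer explore metric balls. We show that cutting every search at a random moment *when the root's queue is empty* restores the property the partition needs.

Section II fixes the problem and the model. Section III introduces shortcuts and searches. Section IV presents the algorithm and proves the main theorem. Section V gives further properties, and Section VI concludes.

## II. Background: Lossy Networks and Policy Performance

**Definition 1 (Network).** The network is a connected undirected graph $G=(Q,E)$ with $N$ nodes, hop diameter $D$ and a designated sink. Each link $\{u,v\}$ gives two arcs, with drop probabilities $\lambda_{uv},\lambda_{vu}\in[0,1]$ known to both ends. A data packet is held by one node at a time and is lost when dropped.

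**Definition 2 (Control Model).** Nodes have distinct $O(\log N)$-bit identifiers and private random bits, and they know their neighbors. The sink knows that it is the sink. In each synchronous round, a node either stays silent or makes one *transmission*, which is an $O(\log N)$-bit message received by all its neighbors. Listening is not charged.

This is the Broadcast CONGEST model. The runtime analysis in [1] likewise assumes synchronized, undelayed control communication.

**Definition 3 (Performance [1]).** Let $\rho_u$ be the probability that a packet starting at $u$ reaches the sink under a given policy. Let $\rho^U_u$ be the maximum of $\rho_u$ over all policies. The policy is *globally $\epsilon$-optimal* if $\rho_u\ge\rho^U_u-\epsilon$ for every $u$.

The value $\rho^U_u$ is the largest product $\prod(1-\lambda_e)$ along a path from $u$ to the sink. Indeed, this product is attainable. Moreover, its value at the packet's current position, taken as zero after a drop, cannot increase in expectation under any forwarding decision.

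**Remark 1.** The choice $\theta=\epsilon/m^2$ of the discount in [1, Proposition 5] does not guarantee $\epsilon$-optimality. Take a cycle in which $q\to v_1\to\dots\to v_n\to\text{sink}$ is lossless, $q\to\text{sink}$ has drop probability $1/2$, and all other arcs have drop probability $1$. At the GODDeS fixed point $\nu$, every non-sink node satisfies $\nu_u\le(1-\theta)^2\max_v(1-\lambda_{uv})\nu_v$. Hence $\nu_{v_1}\le(1-\theta)^{2n}\nu_{\rm sink}$, while the enabled direct link gives $\nu_q\ge\frac14(1-\theta)^2\nu_{\rm sink}>0$. For large $n$, node $q$ disables $v_1$, so $\rho_q=1/2$ although $\rho^U_q=1$. Our proofs use no result of [1].

**Notation 1.** $\tilde O$ hides powers of $\log N$. "With high probability" (w.h.p.) means with probability $1-N^{-c}$ for any prescribed constant $c$. We assume $N$ is large and put $y=\lceil C\ln N\rceil$ for a sufficiently large constant $C$. Fix $B\in[1,B_{\max}]$. A procedure runs *within budget* if w.h.p. it is correct and uses $R(B)N^{O(1/\log\log N)}$ rounds and $\tilde O(NB)$ transmissions. Polylogarithmically many such procedures together remain within budget.

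The sink first builds a breadth-first tree, using $O(D)$ rounds and $O(N)$ transmissions. All nodes learn $N$, the depth of the tree and a common starting time [19]. From now on $D$ denotes this depth, which is at most the diameter. Each later step has a duration fixed in advance.

## III. Modeling the Network with Terminals and Shortcuts

Most of the work goes into the following problem.

**Definition 4 (Additive Estimation).** The input consists of arc weights $w\in[1,\infty]$ known to both ends, node labels $\beta\ge0$, an integer $0\le J=O(\log N)$, and an accuracy $\eta_0\in(0,1]$ with $1/\eta_0=\tilde O(1)$. Finite numbers are dyadic rationals of $O(\log N)$ bits. Let $d$ be the distance under $w$, and let
$$f^*(v)=\min_u\{\beta(u)+d(u,v)\}.$$
Each node $v$ must output $f(v)\ge f^*(v)$, with $f(v)\le f^*(v)+\eta_02^J$ whenever $f^*(v)\le2^J$.

Arcs of infinite weight are excluded from walks, but their links still carry messages.

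Fix an input, and fix one shortest path for each ordered pair at finite distance. Put
$$k=\min\big\{(N^2/B)^{1/3},\ N/(D\sqrt B)\big\},\qquad L=\lceil N/k\rceil .$$
The range of $B$ gives
$$B\le k\le N/D,\qquad \frac{N}{\sqrt{kB}}+D\sqrt k+k=O(R(B)).\tag{2}$$

Each node independently becomes a *terminal* with probability $\min\{1,yk/N\}$. Let $S$ be the set of terminals. W.h.p. $|S|\le2yk$, and any $L$ consecutive nodes of a fixed shortest path include a terminal. We assume both properties.

**Definition 5 (Shortcuts and Routes).** A *shortcut* is a virtual arc $(a,b)$ between terminals, with a weight $w(a,b)\ge d(a,b)$ known to both ends. The current set of shortcuts is $H$. An arc of $G$ has *cost* $1$, and a shortcut has cost $2D$.

A *leg* is either one shortcut or an *ordinary leg*, which is a walk of at most $L$ arcs of $G$ between two terminals. A *route* is a concatenation of legs. A single terminal is a route with no legs. Weights and costs add along walks.

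### A. The relay

Terminals exchange control packets over the tree. A packet is addressed either to one terminal or to all $H$-neighbors of its sender.

Each node stores the terminals in its subtree, and the terminals that have an $H$-neighbor in its subtree. To build these tables, each node passes each identifier upward once, smallest first. By standard pipelining [19], this takes $O(D+|S|)$ rounds and $O(D(|S|+|H|))$ transmissions.

Time is divided into *ticks*, each a fixed number of rounds. Every node has a queue, and a posted packet joins its sender's queue at once. In each tick, every non-root node with a nonempty queue passes one packet to its parent, whose queue it joins in the next tick. The root instead sends one queued packet downward. A downward packet advances one level per tick toward its addressees and never waits.

A tick is *quiet* if the root's queue is empty in it. If at most $Z$ packets are posted, at most $Z$ ticks are not quiet.

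**Lemma 1 (Relay Delay).** *At most $2D$ quiet ticks elapse between the posting of a packet and its delivery.*

*Proof.* Suppose the packet is posted in tick $t$ at $u_j$, where $u_0,\dots,u_j$ is the tree path from the root. Let $\tau\ge t+D$ be quiet. Then $u_1$ sent nothing upward in tick $\tau-1$, so its queue was empty. Inductively, the queue of $u_i$ was empty in tick $\tau-i$.

Since $\tau-j\ge t$, the packet left $u_j$ before tick $\tau-j$. It therefore left $u_{j-1}$ before tick $\tau-j+1$, and so on, and it left the root before $\tau$. Thus at most $D$ quiet ticks pass before the packet leaves the root. The descent takes at most $D$ ticks. ∎

### B. Races

As in [3], [18], lengths are simulated by delays.

**Definition 6 (Search and Race).** Let $\Gamma$ be a subgraph of $G\cup H$, or the reverse of one, with integer arc lengths $\ell(e)\ge\mathrm{cost}(e)$. A *search* in $\Gamma$ has sources with given start ticks. A node $v$ *fires* at most once, in the first tick $t(v)$ for which one of the following holds:

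- $t(v)$ is its start tick;
- for some arc $(u,v)$ of $\Gamma$, it has already received $u$'s notice, and $t(v)\ge t(u)+\ell(u,v)$.

On firing, $v$ transmits a notice containing the name of the search, its identifier and $t(v)$. A terminal also posts the notice to its $H$-neighbors.

A *race* runs several searches together, with initially empty queues, during ticks $0,\dots,h-1$. We call $h$ the *horizon*, and we put $t(v)=\infty$ if $v$ does not fire.

If each node fires in at most $F$ searches, then $F+2$ rounds per tick suffice. The race posts at most $F|S|$ packets and makes
$$O\big(F\,(N+D|S|+D|H|)\big)\tag{3}$$
transmissions.

**Lemma 2 (Accuracy of a Race).** *Consider one search in a race that posts at most $Z$ packets. Let $t^*(v)$ be the minimum, over the sources, of the start tick plus the $\ell$-distance to $v$.*

1. *$t(v)\ge t^*(v)$.*
2. *For each arc $(u,v)$ of $\Gamma$, at most $\ell(u,v)$ quiet ticks $\tau<h$ satisfy $t(u)\le\tau<t(v)$.*
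3. *If $t^*(v)+Z<h$, then $t(v)\le t^*(v)+Z$.*

*Proof.* Statement 1 follows by induction on the firing time.

For Statement 2, note that unless the race ends first, $v$ fires by the later of tick $t(u)+\ell(u,v)$ and the arrival of $u$'s notice. On an arc of $G$ the notice takes one tick. On a shortcut it takes at most $2D\le\ell(u,v)$ quiet ticks, by Lemma 1.

For Statement 3, take a path attaining $t^*(v)$. Each tick $\tau<\min\{t(v),h\}$ either precedes the start tick of the path's source, or satisfies $t(u')\le\tau<t(v')$ for some arc $(u',v')$ of the path. At most $t^*(v)$ of these ticks are quiet, and at most $Z$ are not. ∎

## IV. Decentralized Route Optimization

**Notation 2.** Let $\eta$ be the largest power of two not exceeding $\eta_0/(16(J+1))$. Let $\Lambda$ be the least power of two that is at least $2^{11}y^2/\eta$, and let $K=\Lambda^2/64$. Let $z$ be the least integer with $K^{z-4}\ge2yk$, and put
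$$p_r=K^{r-z},\qquad r_\star=z-\lceil\log_KB\rceil .$$
Then $4\le r_\star\le z\le y$. Finally, let $T$ be the least power of two satisfying
$$T\ge20\Lambda^{r_\star+3}L+120\Lambda^{z+3}D+2yk\Lambda^{15},\qquad\text{and put }M=8T/\eta .\tag{4}$$

Here $\Lambda=\tilde O(1)$ and $z=O(\log N/\log\log N)$. Also $\Lambda^z=8^zK^{z/2}=8^z\,\tilde O(\sqrt k)$ and $\Lambda^{r_\star}\le\Lambda^z/\sqrt B$. By (2),
$$T\le M\le R(B)\,N^{O(1/\log\log N)}.\tag{5}$$

### A. One trial

A *trial* at scale $\Delta$, a power of two, uses the current set $H$ to produce new shortcuts. The set $H$ stays fixed during the trial. Put $\xi=\eta\Delta/T$ and $\ell(e)=\lceil w(e)/\xi\rceil+\mathrm{cost}(e)$. Then
$$w(e)\le\xi\,\ell(e)\le w(e)+2\xi\,\mathrm{cost}(e).\tag{6}$$

The trial builds a decreasing sequence of graphs, starting with $\Gamma_0=\dots=\Gamma_4=G\cup H$. The graph $\Gamma_r$ has lengths $\ell_r=\Lambda^r\ell$ and distances $d_r$. Thus $d_{r+1}\ge\Lambda d_r$.

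> **Algorithm 1 (Trial).** For each level $r=4,\dots,z$:
>
> **(a1) Sampling.** Each terminal of $\Gamma_r$ independently joins the pivot set $X_r$ with probability $p_r$.
>
> **(a2) Pivot shortcuts.** Run a race in $\Gamma_{r-4}$ with horizon $8M$, in which every $x\in X_r$ starts a forward and a backward search at tick $0$. If a terminal $v$ fires at tick $t$ in the forward search of $x$, create the shortcut $(x,v)$ of weight $\xi t/\Lambda^{r-4}$. The backward search creates $(v,x)$ in the same way. Afterward, $v$ reports these shortcuts to $x$ over the relay.
>
> **(a3) Partition.** Run a race of the same kind in $\Gamma_r$, with firing times $t_x^+$ and $t_x^-$. The root then draws $\tau_1$ uniformly from the quiet ticks in $[3M,5M)$ and $\tau_2$ uniformly from those in $[6M,8M)$, and announces both.
>
> The *signature* of $v$ is the list of bits $[\,t_x^\pm(v)\le\tau_i\,]$ for $x\in X_r$ and $i=1,2$. Node $v$ *retires* if $t_x^+(v)\le\tau_2$ and $t_x^-(v)\le\tau_2$ for some $x$. The graph $\Gamma_{r+1}$ consists of the unretired nodes of $\Gamma_r$ and the arcs of $\Gamma_r$ that join two such nodes with equal signatures.
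>
> **(a4) Local shortcuts.** If $r=r_\star$, find every ordered pair of terminals whose distance $t$ in $\Gamma_r$, using arcs of $G$ only, is at most $M$. Join it by a shortcut of weight $\xi t/\Lambda^r$.

Loops are omitted. By (6) and Lemma 2(1), each new shortcut weighs at least the true distance between its ends. By (5), all numbers have $O(\log N)$ bits.

**Notation 3.** For a walk $I$ in $\Gamma_r$, possibly a single node, let $\mathrm{Near}_r(I)$ be the set of terminals $x$ with $d_r(x,v)\le8M$ or $d_r(v,x)\le8M$ for some $v$ on $I$. For $r\ge4$, call $I$ *caught* if some pivot $x\in X_r$ has $t_x^+(v)\le\tau_2$ and $t_x^-(v')\le\tau_2$ for some $v,v'$ on $I$.

A single node is caught exactly when it retires, and an uncaught walk contains no retiring node. The next lemma adapts the pairwise elimination argument of [13], [14] to inexact searches.

**Lemma 3 (Pruning).** *Fix the history before level $r\ge4$ and a walk $I$ in $\Gamma_r$ with $\ell_r(I)\le M$. There is a set $Y(I)$ of terminals, determined by $X_r$, with the following properties.*

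1. *$\mathbb E|Y(I)|\le4/p_r$, and w.h.p. $|Y(I)|\le y/p_r$.*
2. *If the race in (a3) posts at most $M$ packets and $I$ is not caught, then $\mathrm{Near}_{r+1}(v)\subseteq Y(I)$ for every $v$ on $I$.*

*Proof.* Let $\mathrm{In}$ be the set of terminals $x$ with $d_r(x,v)\le M$ for some $v$ on $I$. Let $i(x)$ be the first position of such a $v$. For $x,u\in\mathrm{In}$, say that $x$ *defeats* $u$ if

- (i) $d_r(u,x)\le5M$, or
- (ii) $d_r(x,u)>5M$ and $i(x)\le i(u)$.

Each element defeats itself. Of any two elements, one defeats the other: if (i) fails in both directions, then (ii) holds in at least one. Let $Y_{\rm in}$ consist of the elements defeated by no pivot. Define $Y_{\rm out}$ in the same way after reversing the graph and the walk, and put $Y(I)=Y_{\rm in}\cup Y_{\rm out}$.

*(Statement 1.)* Order $\mathrm{In}$ by increasing number of defeaters. There are at least $j(j+1)/2$ defeats among the first $j$ elements, so the $j$th has at least $j/2$ defeaters. It lies in $Y_{\rm in}$ with probability at most $e^{-p_rj/2}$. These probabilities sum to at most $2/p_r$. The probability that some element with $j>y/(2p_r)$ lies in $Y_{\rm in}$ is at most $Ne^{-y/4}$. The same bounds hold for $Y_{\rm out}$.

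*(Statement 2.)* Let $u\in\mathrm{Near}_{r+1}(v)$, and by symmetry assume $d_{r+1}(u,v)\le8M$. Then $u$ and $v$ have equal signatures. Also $d_r(u,v)\le M$, so $u\in\mathrm{In}$. Suppose that a pivot $x\in\mathrm{In}$ defeats $u$.

In case (i), Lemma 2(3) gives $t_x^-(u)\le6M\le\tau_2$, and hence $t_x^-(v)\le\tau_2$. The forward search of $x$ reaches a node of $I$ by tick $2M$. So $I$ is caught, a contradiction.

In case (ii), $v$ occurs at a position at least $i(u)\ge i(x)$. Hence $d_r(x,v)\le2M$ and $t_x^+(v)\le3M\le\tau_1$. But $t_x^+(u)>5M>\tau_1$, so the signatures differ, again a contradiction.

Therefore $u\in Y_{\rm in}$. ∎

Call level $r$ *regular* if the following bounds hold for every node $v$ for which they are defined:
$$|X_r\cap\mathrm{Near}_r(v)|\le2Ky,\qquad|X_r\cap\mathrm{Near}_{r-4}(v)|\le2K^5y,\qquad|Y(v)|\le y/p_r.\tag{7}$$
Regularity is determined by the earlier history and $X_r$. At a regular level, a node fires in at most $4K^5y\le\Lambda^{11}$ searches of each race. By (4), the number of packets in each race is then
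$$Z\le M/\Lambda^4.\tag{8}$$
In particular, each of the two windows in (a3) contains at least $M$ quiet ticks.

**Proposition 1 (Cost of a Trial).** *W.h.p. all levels are regular and the trial creates $\tilde O(kB)$ shortcuts. It takes $\tilde O(T)$ rounds and $\tilde O(NB+D|H|)$ transmissions.*

*Proof.* We show by induction that, w.h.p., the levels are regular and
$$|\mathrm{Near}_r(v)|\le y/p_{r-1}\quad\text{for all nodes }v\text{ of }\Gamma_r.\tag{9}$$
For $r\le4$, (9) follows from $|S|\le1/p_4$. Suppose (9) holds up to $r$. The first two quantities in (7) are binomial, with means at most $Ky$ and $K^5y$. Chernoff's bound and Lemma 3(1) show that level $r$ is regular w.h.p. Then (8) and Lemma 3(2) give (9) for $r+1$.

Each race in (a2) or (a3) thus has $F=\tilde O(1)$. It takes $\tilde O(T)$ rounds and, by (2) and (3), $\tilde O(N+D|H|)$ transmissions. Step (a2) creates and reports $\tilde O(k)$ shortcuts.

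A signature has $\tilde O(1)$ nonzero bits. Each node transmits the list of these bits, and each terminal also posts it to its $H$-neighbors. Both ends of every arc then know whether the arc belongs to $\Gamma_{r+1}$. By Lemma 1, these exchanges and reports take $\tilde O(k+D)$ rounds. They make $\tilde O(N+D|H|)$ transmissions.

For (a4), every terminal searches in both directions along the arcs of $G$ in $\Gamma_{r_\star}$, without the relay. Notices carry the distance traveled, and nodes beyond distance $M$ do not fire. These searches are exact. By (9), a node joins at most $y/p_{r_\star-1}\le yK^2B\le M$ searches in each direction. This gives $\tilde O(NB)$ transmissions and $\tilde O(kB)$ shortcuts, each known to both ends.

To schedule these searches, give them independent uniform start ticks in $[0,M)$, as in [20]. The expected number of firings at a given node in a given tick is at most $2$, and w.h.p. it is always $O(y)$. Hence $2M$ ticks of $O(y)$ rounds suffice. ∎

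### B. What a trial does to a route

Fix a route $P$ with $w(P)\le2\Delta$ and $\mathrm{cost}(P)\le3T$. By (6), $\ell(P)\le2T/\eta+6T\le M$. Repeated occurrences of a node or an arc on $P$ are treated as distinct positions.

Lay the arcs of $P$ along $(0,\ell_r(P)]$ as consecutive intervals, each open on the left and closed on the right. An arc is an *$r$-grid arc* if its interval contains a multiple of $M$. There are at most $\Lambda^r$ such arcs, and a subwalk that avoids them has $\ell_r$-length less than $M$.

**Definition 7 (Pieces).** The only piece of level $0$ is $P$. Pieces of level below $4$ are never caught, and a caught piece has no children. In an uncaught piece $I$ of level $r$, delete every leg that contains an $(r+1)$-grid arc. If $r\ge4$, also delete every leg that contains an arc whose ends have different signatures. The remaining subroutes, including single terminals, are the *children* of $I$. They are pieces of level $r+1$.

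An uncaught piece has one more child than it has deleted legs. Every piece of level $r$ is a route in $\Gamma_r$ of $\ell_r$-length at most $M$. Every piece of level $z$ is caught, because it contains a terminal and $p_z=1$.

In this subsection, regularity of level $r$ also requires $|Y(I)|\le y/p_r$ for each piece $I$ of that level. There are at most $3T+1$ pieces per level, so all levels are still regular w.h.p. At the first irregular level we stop, and we count all later quantities as zero.

**Lemma 4 (Number of Pieces).** *The expected number $n_r$ of pieces of level $r$ is at most $\Lambda^{r+3}$.*

*Proof.* For $r\le4$ only grid arcs cause deletions, so $n_r\le2\Lambda^r$. For $r\ge4$, let
$$s_r=\mathbb E\sum_I|\mathrm{Near}_r(I)|,$$
where the sum is over the pieces of level $r$. Since $p_4|S|\le1$, we have $p_4s_4\le2\Lambda^4$.

*Reversals.* A *reversal* on an arc $(u,v)$ of a piece is a forward signature bit that changes from $1$ at $u$ to $0$ at $v$, or a backward bit that changes from $0$ to $1$. That is,
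$$t_x^+(u)\le\tau_i<t_x^+(v)\qquad\text{or}\qquad t_x^-(v)\le\tau_i<t_x^-(u).$$
Let $e(I)$ be the number of reversals on $I$ plus the number of its $(r+1)$-grid arcs, and let $e_r=\mathbb E\sum_Ie(I)$.

Condition on a regular level and on its race. By (7), at most $4Ky$ searches can give a reversal on a given arc $(u,v)$. By Lemma 2(2), each does so with probability at most $\ell_r(u,v)/M$ for each threshold. This is the step that requires quiet thresholds. The pieces have total $\ell_r$-length at most $\Lambda^rM$, so
$$e_r\le8Ky\Lambda^r+\Lambda^{r+1}\le y\Lambda^{r+2}.\tag{10}$$

*Number of children.* Only pivots in $\mathrm{Near}_r(I)$ have bits that vary along $I$, and each pivot has four bits. A bit with $j$ reversals changes at most $2j+1$ times. So $I$ has at most $1+4|X_r\cap\mathrm{Near}_r(I)|+2e(I)$ children, which gives
$$n_{r+1}\le n_r+4p_rs_r+2e_r.\tag{11}$$

*Terminals near the children.* Remove from an uncaught piece $I$ its $(r+1)$-grid arcs and its arcs with a reversal. At most $1+e(I)$ stretches remain, and each child lies in one of them. Within a stretch, every bit is monotone, and any two children are separated by a change of signature. Children in one stretch therefore have distinct signatures, so their sets $\mathrm{Near}_{r+1}$ are disjoint. By Lemma 3(2),
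$$\sum_{I'\text{ child of }I}|\mathrm{Near}_{r+1}(I')|\le(1+e(I))\,|Y(I)|\le|Y(I)|+e(I)\,y/p_r .$$
Taking expectations and using Lemma 3(1),
$$p_{r+1}s_{r+1}\le K(4n_r+y\,e_r).\tag{12}$$

*Induction.* By (10) and (11), $n_5\le10\Lambda^4+2y\Lambda^6\le\Lambda^8$. For $r\ge5$, (10)–(12) give
$$
\begin{aligned}
n_{r+1}&\le n_r+16Kn_{r-1}+4Ky\,e_{r-1}+2e_r\\
&\le\Lambda^{r+3}+\tfrac14\Lambda^{r+4}+\tfrac1{16}y^2\Lambda^{r+3}+2y\Lambda^{r+2}\le\Lambda^{r+4}.\qquad∎
\end{aligned}
$$

**Proposition 2 (Route Compression).** *With probability at least $1/2$, the old and new shortcuts give a route $P'$ with the same ends as $P$ such that*
$$\mathrm{cost}(P')\le T,\qquad w(P')\le w(P)+7\eta\Delta .$$

*Proof.* Assume that all levels are regular. For each caught piece of level $r$, mark its ancestor of level $r-4$. The maximal marked pieces have no leg in common. Every leg of $P$ outside them is deleted at some level, because all pieces of level $z$ are caught.

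Let $I$ be a maximal marked piece, of level $r-4$, running from $a$ to $b$. Let $I'$ be a descendant of level $r$ caught by a pivot $x$. There are $v,v'$ on $I'$ with $d_r(x,v)\le8M$ and $d_r(v',x)\le8M$. Follow $I$ from $a$ to $v'$, go to $x$, go on to $v$, and follow $I$ to $b$. The two portions of $I$ overlap only inside $I'$, and $\ell_{r-4}(I')\le M/\Lambda^4$. Hence
$$d_{r-4}(a,x)+d_{r-4}(x,b)\le\ell_{r-4}(I)+17M/\Lambda^4\le2M .$$
By (8) and Lemma 2(3), step (a2) of level $r$ creates $(a,x)$ and $(x,b)$ with total weight at most
$$\xi\big(\ell(I)+19M/\Lambda^r\big).\tag{13}$$
Replace $I$ by these shortcuts.

Next consider a remaining ordinary leg that is deleted from a piece of level at least $r_\star$. It lies in a piece of level $r_\star$. Step (a4) therefore joins its ends by a shortcut whose weight is at most $\xi$ times the $\ell$-length of the leg. Replace each such leg, and call the resulting route $P'$.

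Every ordinary leg left in $P'$ was deleted from a piece of level below $r_\star$. Their expected number is at most $\sum_{r\le r_\star}n_r\le2\Lambda^{r_\star+3}$. The route $P'$ has at most one shortcut per deleted leg and two per marked piece, so its expected number of shortcuts is at most $3\sum_{r\le z}n_r\le6\Lambda^{z+3}$. By (4),
$$\mathbb E\,\mathrm{cost}(P')\le2\Lambda^{r_\star+3}L+12\Lambda^{z+3}D\le T/10 .$$

The expected sum of the terms $19M/\Lambda^r$ in (13) is at most
$$\sum_{r=4}^z\frac{19M\,n_{r-4}}{\Lambda^r}\le\frac{19zM}{\Lambda}\le\frac T{10}.$$

By Markov's inequality, with probability at least $4/5-o(1)$ all levels are regular and both quantities are at most $T$. In that case (6) gives
$$w(P')\le\xi\ell(P)+\xi T\le w(P)+7\xi T=w(P)+7\eta\Delta .\qquad∎$$

### C. From routes to distances

**Proposition 3 (Additive Estimation).** *The problem of Definition 4 can be solved within budget. The finite outputs are multiples of a power of two that is at least $N^{-O(1)}$ and does not depend on $w$ or $\beta$.*

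*Proof.* Start with $H=\varnothing$. For $j=0,\dots,J$, run $y$ independent trials at scale $\Delta=2^j$, then add all their shortcuts to $H$ and rebuild the relay tables. Throughout, $|H|=\tilde O(kB)$, so $D|H|=\tilde O(NB)$ by (2). By Proposition 1 and (5), this runs within budget.

We claim that w.h.p., after scale $j$, any terminals $a,b$ with $d(a,b)\le2^j$ are joined by a route with
$$\text{cost}\le T,\qquad\text{weight}\le d(a,b)+7\eta(j+1)2^j .\tag{14}$$
For $j=-1$ this holds because weights are at least $1$.

For $j\ge0$, let $a'$ be the last terminal on the fixed shortest path from $a$ to $b$ with $d(a,a')\le2^{j-1}$. If $a'=b$, the claim for $j-1$ suffices. Otherwise let $b'$ be the next terminal on the path, so that $d(b',b)<2^{j-1}$. Join the routes given by induction for $(a,a')$ and $(b',b)$ with the ordinary leg from $a'$ to $b'$. The resulting route has cost at most $2T+L\le3T$ and weight at most $d(a,b)+7\eta j2^j\le2\Delta$. By Proposition 2, one of the $y$ trials yields (14), except with probability $2^{-y}$. A union bound over pairs and scales proves the claim.

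Finally, run one search in $G\cup H$ with horizon $8M$, using the values $\xi$ and $\ell$ for $\Delta=2^J$. Every node $u$ is a source, with start tick $\lceil\beta(u)/\xi\rceil$. Output $f(v)=\xi\,t(v)$. By (6) and Lemma 2(1), $f\ge f^*$.

Suppose $f^*(v)\le\Delta$, and let $u$ attain it. On the fixed shortest path from $u$ to $v$, replace the part between the first and last terminals, if there are any, by the route from (14). The resulting walk has cost at most $T+2L\le3T$. The search posts at most $|S|\le T$ packets. By (6) and Lemma 2(3),
$$f(v)\le f^*(v)+7\eta(J+1)\Delta+\xi(1+6T+T)\le f^*(v)+\eta_0\Delta .$$
Lemma 2(3) applies because this bound is at most $2\Delta<8M\xi$. ∎

The next lemma is the smoothing reduction of Rozhoň et al. [8]; see also [9]. We include a proof so that its use of transmissions can be checked.

**Lemma 5 (Smoothing).** *Let every arc of $G$ have a finite dyadic weight $w\ge1$ of $O(\log N)$ bits, and let $s$ be a node. Within budget, one can compute $g$ with $g(s)=0$, $g(v)\ge d(s,v)$ for all $v$, and $g(v)-g(u)\le3w(u,v)$ on every arc.*

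*Proof.* Let $A=O(\log N)$ be a power of two such that $2^A$ bounds all distances. We maintain $g(s)=0$, $g\ge d(s,\cdot)$ and
$$g(v)\le g(u)+\alpha\,d(u,v)+\delta\quad\text{for all }u,v.\tag{15}$$
Initially $\alpha=1$, $\delta=2^A$, and $g=2^A$ away from $s$. Each step replaces $(\alpha,\delta)$ by $(\alpha',\delta/2)$, where $\alpha'=\alpha+1/A$. After $A$ steps, $g(v)-g(u)\le2w(u,v)+1\le3w(u,v)$ on every arc.

For one step, let $g^*(v)=\min_u\{g(u)+\alpha'd(u,v)\}$. This function is at least $d(s,\cdot)$ and satisfies (15) with parameters $(\alpha',0)$. It therefore suffices to compute a function between $g^*$ and $\min\{g,\ g^*+\delta/2\}$.

Let $u$ attain $g^*(v)$. From $g^*(v)\le g(v)$ and (15) we get $d(u,v)\le A\delta$. For $x$ on a shortest path from $u$ to $v$, the minimality of $u$ gives $g(x)\ge g(u)$, and (15) gives $g(x)\le g(u)+3A\delta$.

Put $\Delta=8A\delta$. For each offset $o\in\{0,\Delta/2\}$, assign node $x$ to the band $\lfloor(g(x)+o)/\Delta\rfloor$ and put $\beta(x)=(g(x)+o)\bmod\Delta$. Give arcs within a band the weight $\alpha'w$, and give all other arcs infinite weight. One transmission of $g$ per node makes these weights known. Apply Proposition 3 with $2^J=\Delta$ and $\eta_0=1/(16A)$, and form the candidate $f(v)+g(v)-\beta(v)$.

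Since $g-\beta$ is constant on each band, each candidate is at least $g^*(v)$. Since $3A\delta<\Delta/2$, the shortest path above lies in a single band for one of the two offsets. For that offset the candidate is at most $g^*(v)+\delta/2$, because $f^*(v)\le\beta(v)<\Delta$. The new value is the minimum of $g(v)$ and the two candidates. ∎

**Proposition 4 (Exact Distances).** *For positive integer arc weights bounded by $N^{O(1)}$, the exact distances from or to a given node $s$ can be computed within budget.*

*Proof.* We use potentials as in [18]. Reversing all arcs exchanges the two versions, so consider distances from $s$. Put $\varphi_0=0$ and $w_i(u,v)=w(u,v)+\varphi_i(u)-\varphi_i(v)$. Suppose $w_i\ge2^{-i}$. Apply Lemma 5 to $2^iw_i$, and set $\varphi_{i+1}=\varphi_i+2^{-i}g/8$. Each node transmits its new potential. Then $w_{i+1}\ge\frac58w_i\ge2^{-i-1}$.

The $w_i$-distance from $s$ to $v$ is $d(s,v)-\varphi_i(v)$. It stays nonnegative, and each step multiplies it by at most $7/8$. After $O(\log N)$ steps it is below $1$, and then $d(s,v)=\lceil\varphi_i(v)\rceil$.

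We have $0\le\varphi_i\le d(s,\cdot)$, and the output precision in Proposition 3 does not depend on the input precision. So all numbers have $O(\log N)$ bits. ∎

A missing direction of a link can be given a weight larger than the total weight of any simple path in the original digraph. Proposition 4 therefore covers arbitrary digraphs, with communication along the underlying links. In particular, it covers directed reachability.

### D. The routing policy

**Theorem 1 (Global $\epsilon$-Optimality and Complexity).** *Consider the model of Definitions 1 and 2, with arbitrary drop probabilities and degrees. Let $N^{-O(1)}\le\epsilon<1$ and $1\le B\le\min\{\sqrt N,(N/D)^{2/3}\}$. There is a randomized protocol that w.h.p. computes a loop-free, globally $\epsilon$-optimal policy, using $\tilde O(NB)$ transmissions and*
$$\left(\Big(\frac{N^2}{B}\Big)^{1/3}+\frac{\sqrt{ND}}{B^{1/4}}\right)N^{O(1/\log\log N)}$$
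*rounds. In particular, $\tilde O(N)$ transmissions and $(N^{2/3}+\sqrt{ND})\,N^{o(1)}$ rounds suffice. The same bounds hold for exact directed single-source shortest paths with positive integer weights bounded by $N^{O(1)}$.*

*Proof.* The last statement is Proposition 4. For routing, put
$$\omega_{uv}=\min\{-\ln(1-\lambda_{uv}),\ 1+\ln(1/\epsilon)\},\qquad w(u,v)=1+\lfloor N\omega_{uv}/\epsilon\rfloor .$$
Every simple path $P$ satisfies
$$\omega(P)\le\frac\epsilon N\,w(P)\le\omega(P)+\epsilon.\tag{16}$$

Compute the exact $w$-distance $d(u)$ from each node $u$ to the sink, and let each node transmit it. Node $u$ enables the neighbors $v$ with $d(u)=w(u,v)+d(v)$ and forwards to a random enabled neighbor. Since $d$ strictly decreases along enabled arcs, the policy is loop-free. Every enabled path to the sink is $w$-shortest.

If $\rho^U_u\le\epsilon$, there is nothing more to prove at $u$. Otherwise, let $P^*$ be a most reliable simple path from $u$ to the sink, and let $P$ be any enabled one. By (16),
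$$\omega(P)\le\omega(P^*)+\epsilon\le\ln(1/\rho^U_u)+\epsilon<1+\ln(1/\epsilon).$$
So no arc of $P$ was truncated in the definition of $\omega$. The delivery probability along $P$ is therefore $e^{-\omega(P)}\ge(1-\epsilon)\rho^U_u$. Averaging over the enabled paths gives $\rho_u\ge\rho^U_u-\epsilon$. ∎

## V. Properties & Implementation Details

**Proposition 5 (Linear Traffic Is Necessary).** *Let $\epsilon<1/2$. A protocol that finds a globally $\epsilon$-optimal policy with probability at least $0.9$ makes $\Omega(N)$ transmissions in expectation on some networks of diameter $4$.*

*Proof.* Take $(N-1)/3$ four-cycles $(\text{sink},a_i,u_i,b_i)$ that share only the sink. The arcs $u_i\to a_i$ and $u_i\to b_i$ are lossless. A fair coin chooses one of $a_i\to\text{sink}$ and $b_i\to\text{sink}$ to be lossless. All other arcs have drop probability $1$.

An $\epsilon$-optimal policy at $u_i$ must favor the neighbor chosen by the coin. The policy that $u_i$ outputs after hearing nothing is independent of the coin. Hence $a_i$ or $b_i$ transmits with probability at least $0.9-0.5$. Summing over $i$ proves the claim. ∎

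**Point-to-point links.** Each node makes $\tilde O(B)$ transmissions that are meant for all its neighbors. All other traffic follows tree links, and (3) already charges a separate descent to each addressee. In the ordinary CONGEST model, Theorem 1 therefore holds with $\tilde O(B|E|)$ messages. For $B=1$ and $D\le N^{1-\Omega(1)}$, this gives the $\tilde O(|E|)$ message bound of [11] with polynomially fewer rounds, and it extends to directed graphs. Unlike [11], it uses randomization.

**Average and maximum load.** Our bound is on the total traffic, and nodes near the root transmit far more than the average. For shortest paths, some imbalance is unavoidable. With polylogarithmic load on every link, $\tilde\Omega(N)$ rounds are needed even at polylogarithmic diameter; see [10] and the discussion in [11, Section 1].

**Large diameter.** If (4) gives $T>N$, take $S=H=\varnothing$ and replace $T$ by the least power of two that is at least $N$. Every shortest path then has cost at most $T$, so the final search in Proposition 3 suffices. Thus $\tilde O(N)$ rounds and $\tilde O(N)$ transmissions are achievable for every $D$.

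## VI. Conclusions & Future Work

In the synchronous model with reliable control messages, a globally $\epsilon$-optimal policy can be found with polylogarithmically many transmissions per node on average, for any $\epsilon\ge N^{-O(1)}$. When $D\le N^{1-\Omega(1)}$, the time is polynomially sublinear. Three questions remain.

1. Can the term $N^{2/3}$ be lowered while the traffic stays near-linear? We have no matching lower bound on time.
2. Can the bounds be kept under asynchronous operation from arbitrary initial states? The GODDeS iteration tolerates both, whereas our protocol needs a common clock and a fresh start.
3. Can the time that nodes spend listening also be made polylogarithmic on average?
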